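\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\def\M{\mathcal{M}}
\def\A{\mathcal{A}}
\def\K{\mathcal{K}}
\def\sR{\mathbb{R}}
\def\sC{\mathbb{C}}
\def\id{\mathrm{id}}
\def\grad{\mathrm{grad}}
\def\hess{\mathrm{Hess}}
\def\Retr{\mathrm{Retr}}
\def\dist{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\textbf{Optimal extrapolation of Riemannian solvers \\ via lifting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how accurately the limit of an analytic solver on a Riemannian manifold can be extrapolated from its iterates. We show that one least-squares scheme, which knows nothing about the solver, is locally minimax optimal on every run that converges to a linearly attracting fixed point, up to a constant factor and $O(\log k)$ extra iterates. We then compute the optimal rates. In dimension $d$, linear convergence is always turned into convergence at rate $\exp(-\Gamma k^{1+1/d})$, with an explicit constant $\Gamma$ that is generically sharp. Uniformly in the dimension, the optimal rate is given by the Green function of the multiplicative semigroup generated by the spectrum of the Jacobian. The starting point is fixed throughout, and the Jacobian need not be symmetric.
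\end{abstract}

\section{Introduction}
This paper concerns iterative methods for the problem
\begin{equation}
    \min_{x\in\M} f(x) \label{problem}
\end{equation}
on a Riemannian manifold $\M$. Eigenvalue problems, low-rank models and means of positive definite matrices have this form \cite{absil,boumal}. In these examples the manifold, the objective and the usual retractions are real analytic. A method with fixed parameters, such as gradient descent with or without momentum, is then an analytic iteration $x_{i+1}=\Phi(x_i)$.

Extrapolation estimates the limit $x^*$ from $x_0,\dots,x_k$ without changing the solver. Han, Mishra, Jawanpuria and Gao \cite{han} brought the regularized nonlinear acceleration of \cite{scieur} to manifolds. For Riemannian gradient descent and a fixed $k$, they show that their scheme attains the Chebyshev rate in the limit $x_0\to x^*$. They leave open what happens for other solvers, such as Nesterov's method, whose Jacobians are not symmetric.

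In a computation, however, it is $x_0$ that is fixed and $k$ that grows. This regime is poorly understood even in the Euclidean space. The existing analyses split $\Phi$ into a linear part and a perturbation. The perturbation is multiplied by the extrapolation weights, and weights that achieve the Chebyshev rate typically grow exponentially with $k$. Barr\'e, Taylor and d'Aspremont \cite{barre} ask whether better bounds can be proved without this splitting.

This leads to the question of \textit{how much the iterates of a nonlinear solver reveal about its limit, and whether a simple scheme can extract all of it}. We answer both parts for linearly convergent analytic solvers. Our contributions are the following.
\begin{itemize}
    \item We introduce lifted nonlinear acceleration (LiftNA). It solves a linear system of the same form as in \cite{scieur,han}, with a polynomial kernel in place of the inner product. It needs no vector transport and no constant of the problem.

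    \item We prove that LiftNA is optimal run by run (Theorems \ref{thm_upper} and \ref{thm_lower}). With $k+O(\log k)$ iterates it is as accurate, up to a constant factor, as any procedure with $k$ iterates can be over small analytic perturbations of the solver. The constants do not depend on the dimension. With regularization, a similar statement holds for inexact iterates.

    \item We show that LiftNA converges superlinearly on every linearly convergent run, and we find the optimal exponent together with its constant (Theorem \ref{thm_super}).

    \item We find the optimal dimension-free rate for every Jacobian spectrum $\Sigma$ (Theorem \ref{thm_green}). It is the rate that the linear theory assigns to the set of all finite \emph{products} of points of $\Sigma$. For gradient descent with stepsize $1/L$ this is the Chebyshev rate. For Nesterov's method, extrapolation doubles the convergence exponent on ill-conditioned quadratics, but in the worst case it gains only a factor $1+o(1)$ on analytic objectives (Proposition \ref{prop_examples}).
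\end{itemize}

\section{Related work on extrapolation}
Classical vector extrapolation is surveyed in \cite{smith,saad}. On linear iterations, reduced rank extrapolation is equivalent to GMRES, whose asymptotic rate is described by the Green function of the spectrum \cite{driscoll}. For scalar nonlinear iterations, higher-order versions of Aitken's process go back to \cite{overholt}. For nonlinear vector iterations, the perturbation analysis of \cite{scieur} has been developed for nonsymmetric Jacobians \cite{bollapragada,bertrand}, for manifolds \cite{han} and for constrained weights \cite{barre}. The bound in \cite{barre} is non-asymptotic, but it contains an additive term proportional to the permitted size of the weights. Over all smooth convex functions, a lower-order gain from extrapolating gradient descent is proved in \cite{luner}. Restarted extrapolation and Anderson mixing \cite{smith,libao,quartz} feed the extrapolated point back to the solver. That is a different model, to which we return in Remark \ref{rem_restart}.

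We borrow several ideas from other areas. Linearizing a map by its action on monomials is due to Carleman \cite{carleman}. Kernels have been used to approximate the resulting Koopman operator \cite{williams,mauroy}, and this operator has been used to study algorithms \cite{dietrich}. It is known that the spectrum of a compact composition operator is generated by products of Jacobian eigenvalues \cite{aron}, and the exponent $1+1/d$ is familiar from Fredholm determinants of such operators \cite{bandtlow}. We also use a GMRES estimate of Moret \cite{moret}, Kergin interpolation \cite{micchelli} and the duality of optimal recovery \cite{rivlin}. To our knowledge, the optimality of a single extrapolation scheme and the two sharp rates are new, also when $\M$ is Euclidean.

\section{Preliminaries}

\paragraph{Solvers and coordinates.}
Let $\M$ be a finite-dimensional real-analytic Riemannian manifold with an analytic retraction $\Retr$. A \emph{solver} is an analytic map $\Phi$ from an open subset of $\M$ to $\M$. A \emph{run} is a sequence $x_{i+1}=\Phi(x_i)$ that converges to a point $x^*$ in the domain of $\Phi$. Riemannian gradient descent is the solver $\Phi(x)=\Retr_x(-\eta\,\grad f(x))$. A momentum method is a solver on $\M\times\M$.

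As in \cite{han}, we work in a neighbourhood where the retraction is invertible. We fix a base point $o$, for example a late iterate, such that $\Retr_o^{-1}$ is an analytic chart around $x^*$. We identify points with their coordinates in $V=T_o\M$, which has the Riemannian norm $\|\cdot\|$. Near $x^*$ the Riemannian distance is comparable to the distance in $V$. We write $G=\mathrm{D}\Phi(x^*)$. Euclidean norms on $V$ are extended to Hermitian norms on its complexification $V_\sC$.

\paragraph{The rate of the linear theory.}
For a compact subset $S$ of the open unit disc, let $e_k(S)$ be the least value of $\max_S|p|$ over complex polynomials with $\deg p\le k$ and $p(1)=1$. Since $e_{k+l}\le e_ke_l$, we can define
\[
    \beta(S)=\lim_{k\to\infty}e_k(S)^{1/k}=\inf_{k\ge1} e_k(S)^{1/k}.
\]
We use the following standard facts \cite{ransford,driscoll}. If $S$ is polar, i.e., has logarithmic capacity zero, then $\beta(S)=0$. A countable union of compact polar sets is polar. If $S$ is not polar, then $\beta(S)=\exp(-g_S(1))$, where $g_S$ is the Green function of the unbounded component of $\sC\setminus S$ with pole at infinity. In that case the Bernstein--Walsh inequality gives a constant $C_S$ with
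\begin{equation}
    \max_{|z|\le1}|p(z)|\le C_S^k\max_S|p| \qquad\text{whenever }\deg p\le k. \label{bw}
\end{equation}
For $S=[1-b,1-a]$ we have $\beta(S)=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. For a circle with real centre $c$ and radius $r$ we have $\beta(S)=r/(1-c)$.

\section{Lifted nonlinear acceleration}
Let $y_j,\dots,y_{k+1}\in V$ be the available iterates, which may be inexact. Put $N=k+1-j$ and $a=y_{k+1}$. For a scale $h>0$, we lift each point to the tensor
\[
    \phi(x)=\Big(1,\ \frac{x-a}{h\sqrt N}\Big)^{\otimes N}\in(\sR\oplus V)^{\otimes N},
\]
and we form the lifted residuals $r_i=\phi(y_{i+1})-\phi(y_i)$. The weights $c^*$ are any solution of
\begin{equation}
    J^2=\min_{c\in\sR^N:\ c^\top1=1}\ \Big\|\sum_{i=j}^k c_ir_i\Big\|^2+\lambda\|c\|_2^2, \label{weights}
\end{equation}
and the extrapolated point is $\bar x_k=\sum_{i=j}^kc_i^*y_i$. With the first tensor power in place of the $N$-th, this is the scheme of \cite{scieur} up to scaling.

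The tensors are never formed, because $\langle\phi(x),\phi(x')\rangle=(1+\langle x-a,x'-a\rangle/(Nh^2))^N$. Algorithm \ref{alg} lists the steps. When $R+\lambda I$ is invertible, the weights have the usual closed form $c^*=(R+\lambda I)^{-1}1/(1^\top(R+\lambda I)^{-1}1)$. For exact iterates, the \emph{default parameters} are
\[
    j=\lceil\log k\rceil,\qquad h=k^{-2},\qquad\lambda=0 .
\]

\begin{algorithm}[t]
\caption{Lifted nonlinear acceleration (LiftNA)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Iterates with indices $j,\dots,k+1$, base point $o$, scale $h$, regularization $\lambda$.
\STATE Let $y_j,\dots,y_{k+1}$ be their images under $\Retr_o^{-1}$, and let $N=k+1-j$.
\STATE Compute $K_{il}=\big(1+\langle y_i-y_{k+1},y_l-y_{k+1}\rangle_o/(Nh^2)\big)^N$ for $j\le i,l\le k+1$.
\STATE Compute $R_{il}=K_{i+1,l+1}-K_{i,l+1}-K_{i+1,l}+K_{il}$ for $j\le i,l\le k$.
\STATE Find $c^*$ minimizing $c^\top(R+\lambda I)c$ subject to $c^\top1=1$.
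\STATE \textbf{Output:} $\Retr_o\big(\sum_{i=j}^kc_i^*y_i\big)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Computational comparison.}
LiftNA uses one inverse retraction per iterate, one retraction, and $O(N^2\dim\M+N^3)$ arithmetic operations. This is the same order as the scheme of \cite{han}. The matrix $R$ can be very ill conditioned, and we assume that \eqref{weights} is solved exactly. Errors in the iterates are covered by the analysis.

\section{Optimality for general solvers}
We now compare LiftNA with every other way of estimating $x^*$ from the iterates. All proofs are in the appendix.

\begin{assumption}\label{ass_solver}
There are $\rho>0$, $\sigma\in(0,1)$, $M\ge1$ and a Euclidean norm $|\cdot|$ with $\|v\|\le|v|\le M\|v\|$ such that the following holds. Write $B_r=\{x\in V_\sC:|x-x^*|<r\}$. The solver extends holomorphically to $B_\rho$, where $|\Phi(x)-x^*|\le\sigma|x-x^*|$, and $x_0\in B_{\rho/24}$.
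\end{assumption}

If the spectral radius of $G$ is less than one, every run satisfies Assumption \ref{ass_solver} after finitely many iterates are dropped. Indeed, choose $\sigma_0<\sigma<1$ with $\sigma_0$ above the spectral radius, put $|v|^2=\sum_{i\ge0}\sigma_0^{-2i}\|G^iv\|^2$, and take $\rho$ small.

\begin{assumption}\label{ass_param}
The parameters satisfy $0<h\le\rho/(12M(k+1))$ and $0\le\lambda\le1/16$. The inputs satisfy $\|y_i-x_i\|\le h\sqrt\lambda$.
\end{assumption}

The default parameters satisfy Assumption \ref{ass_param} for all large $k$. The next quantity measures what the first iterates leave undetermined at the limit.

\begin{definition}[Uncertainty of a run]
Let $\A$ be the set of holomorphic functions on $B_\rho$ that are bounded by $1$ in modulus and real at real points. For $\delta\ge0$, define
\[
    E_k(\delta)=\sup\big\{\psi(x^*):\ \psi\in\A,\ |\psi(x_i)|\le\delta\text{ for }0\le i\le k\big\},\qquad E_k=E_k(0).
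\]
\end{definition}

\paragraph{Error bound from the lifted residual.}
We do not linearize $\Phi$. Instead we write $x-x^*=u(x)-u(\Phi(x))$ with $u$ analytic. The extrapolation error is then a weighted sum of increments of $u$ along the run. On the data, $u$ agrees exactly with a linear function of the lifted points, and the norm of this function depends neither on $k$ nor on the dimension.

\begin{lemma}[Exact interpolation]\label{lem_interp}
Under Assumptions \ref{ass_solver} and \ref{ass_param}, for every $u\in\A$ there is a real tensor $T$ with $\|T\|\le4$ and $\langle T,\phi(y_i)\rangle=u(y_i)$ for $j\le i\le k+1$.
\end{lemma}

\begin{lemma}[Error from the residual]\label{lem_error}
Under Assumptions \ref{ass_solver} and \ref{ass_param}, every $g\in\A$ with $g(x^*)=0$ satisfies $\big|\sum_{i=j}^kc_i^*g(y_i)\big|\le5J/(1-\sigma)$.
\end{lemma}

Thus the same weights extrapolate all analytic functions of the iterates at once. This is why no term for metric distortion appears below.

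\paragraph{Bound on the lifted residual.}
After a delay, the run has shrunk to the scale $h$, where the lift is bounded. The optimal weights for the original run can then be used as a competitor in \eqref{weights}.

\begin{lemma}[Residual from the uncertainty]\label{lem_resid}
Under Assumptions \ref{ass_solver} and \ref{ass_param}, if $j\le n\le k$ and $\sigma^n\rho\le h/4$, then $J\le51\,E_{k-n}(\sqrt\lambda)$.
\end{lemma}

Taking $g(x)=\langle v,x-x^*\rangle/\rho$ in Lemma \ref{lem_error}, for real unit vectors $v$, and applying Lemma \ref{lem_resid} proves our first theorem.

\begin{theorem}[Convergence of LiftNA]\label{thm_upper}
Under Assumptions \ref{ass_solver} and \ref{ass_param}, if $j\le n\le k$ and $\sigma^n\rho\le h/4$, then
\[
    \|\bar x_k-x^*\|\le\frac{5\rho}{1-\sigma}\,J\le\frac{255\rho}{1-\sigma}\,E_{k-n}(\sqrt\lambda).
\]
With the default parameters, one can take $n=O(\log k)$.
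\end{theorem}

\paragraph{A matching lower bound.}
A \emph{procedure} is any sequence of Borel maps $P_k:V^{k+1}\to V$. A procedure can be right by accident on one solver, so we test it on nearby solvers. Fix $v\in V$ with $|v|=1$ and $0<\epsilon\le1/4$. For $\psi\in\A$, the map $H(x)=x+\epsilon\rho\,\psi(x)v$ is biholomorphic on $B_{\rho/2}$. We call $H\circ\Phi\circ H^{-1}$ an \emph{$\epsilon$-perturbation} of $\Phi$. It has the run $\tilde x_i=H(x_i)$, the limit $\tilde x^*=H(x^*)$, and the same Jacobian eigenvalues as $\Phi$. A perturbation of Riemannian gradient descent is again Riemannian gradient descent, for the objective, metric and retraction transported by $H$.

\begin{theorem}[Lower bound for all procedures]\label{thm_lower}
Under Assumption \ref{ass_solver}, the following hold.
\begin{enumerate}[(1).]
    \item For all $k$ and $\delta$, some $\epsilon$-perturbation satisfies $|\tilde x_i-x_i|\le\epsilon\rho\delta$ for $i\le k$ and $|\tilde x^*-x^*|\ge\epsilon\rho E_k(\delta)/2$. Hence any estimate misses one of the two limits by at least $\epsilon\rho E_k(\delta)/4$.
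    \item For every procedure there is a single $\epsilon$-perturbation such that, for all large $k$,
    \[
        |P_k(\tilde x_0,\dots,\tilde x_k)-\tilde x^*|\ge\epsilon\rho\,k^{-4}E_k .
    \]
    \item Suppose $\tilde\sigma=\sigma\frac{1+2\epsilon}{1-2\epsilon}<1$ and $\sigma^m\le1/144$. Then every perturbed run, started at index $m$, satisfies Assumption \ref{ass_solver} with constants $(\rho/4,\tilde\sigma,M)$, and its uncertainty is at most $E_k(\delta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem \ref{thm_upper} and part (3), LiftNA with $k+O(\log k)$ exact iterates has error $O(E_k)$ on all small perturbations of the solver. By part (1), no procedure with $k$ iterates improves on this by more than a constant factor, even if it knows $\Phi$. For inexact iterates, note that $E_k(t\delta)\le tE_k(\delta)$ for $t\ge1$. With $h=k^{-2}$ and $\lambda$ matched to the noise level as in Assumption \ref{ass_param}, the two bounds therefore differ by a further factor $O(k^2)$.
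\end{remark}

It remains to compute $E_k$. We do so in two regimes.

\section{Superlinear convergence in fixed dimension}
Let $z_1,\dots,z_d$, with $d\ge1$, be the eigenvalues of $G$ in the open unit disc, counted with multiplicity. Define
\[
    \Gamma=\frac{d}{d+1}\Big(d!\prod_{i=1}^d\log\frac1{|z_i|}\Big)^{1/d}\in(0,\infty].
\]
We call a run \emph{generic} if it satisfies Assumption \ref{ass_solver} and two further conditions. First, the $z_i$ are nonzero, and for each $\gamma>0$ there is $c_\gamma>0$ with
\begin{equation}
    |z_1^{\alpha_1}\cdots z_d^{\alpha_d}-1|\ge c_\gamma e^{-\gamma\|\alpha\|_1}\qquad\text{for all }\alpha\in\mathbb{Z}^d\setminus\{0\}. \label{dioph}
\end{equation}
By the Borel--Cantelli lemma, this holds for almost every real matrix $G$. It excludes resonances and repeated eigenvalues. Poincar\'e's linearization theorem \cite[\S25]{arnold} then gives holomorphic coordinates $\chi_1,\dots,\chi_d$ near $x^*$, vanishing at $x^*$, with $\chi_i\circ\Phi=z_i\chi_i$. This equation extends them to bounded holomorphic functions on $B_\rho$. The second condition is that $\chi_i(x_0)\ne0$ for all $i$.

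\begin{theorem}[Optimal rate in fixed dimension]\label{thm_super}
\leavevmode
\begin{enumerate}[(1).]
    \item Let a run of any solver satisfy $\|x_i-x^*\|=O(\theta^i)$ for some $\theta<1$. Then LiftNA with the default parameters satisfies
    \[
        \limsup_{k\to\infty}\frac{\log\|\bar x_k-x^*\|}{k^{1+1/d}}\le-\Gamma .
    \]
    \item For a generic run, $\log E_k=-(\Gamma+o(1))k^{1+1/d}$. Consequently, every procedure has error at least $\exp(-(\Gamma+o(1))k^{1+1/d})$ on some fixed $\epsilon$-perturbation of the solver.
\end{enumerate}
\end{theorem}

Part (1) does not require Assumption \ref{ass_solver}. The start may be far from the limit, and the limit may be a saddle point or a non-isolated minimizer.

\begin{remark}
The exponent $1+1/d$ remains optimal for gradient descent when the metric, the retraction and the function values are known. Let $\psi\in\A$ vanish at $x_0,\dots,x_k$. The objective $f+\epsilon\psi^2\langle v,x-x^*\rangle$ has the same values and gradients as $f$ at these points, and its differential at $x^*$ is $\epsilon\psi(x^*)^2v$. For small $\epsilon$, a nondegenerate minimizer can thus be moved by a constant multiple of $E_k^2$.
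\end{remark}

\section{Convergence uniformly in the dimension}
In high dimension the superlinear regime starts late, and the relevant bounds are those that hold in all dimensions. Let $\Sigma$ be a nonempty compact subset of the open unit disc, symmetric under conjugation. For linear solvers with spectrum in $\Sigma$, the classical rate is $\beta(\Sigma)$. For analytic solvers, $\Sigma$ must be replaced by the compact set
\[
    \Sigma^\times=\{0\}\cup\{z_1z_2\cdots z_m:\ m\ge1,\ z_1,\dots,z_m\in\Sigma\}.
\]

\begin{assumption}\label{ass_spec}
The spectrum of $G$ lies in $\Sigma$, and $\|(\zeta-G)^{-1}\|\le\Theta(\dist(\zeta,\Sigma))$ for $\zeta\notin\Sigma$, where $\Theta:(0,\infty)\to(0,\infty)$ is nonincreasing.
\end{assumption}

The function $\Theta$ limits the non-normality of $G$. For normal $G$ one can take $\Theta(t)=1/t$.

\begin{theorem}[Optimal dimension-free rate]\label{thm_green}
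\leavevmode
\begin{enumerate}[(1).]
    \item Let $r>\beta(\Sigma^\times)$. Under Assumptions \ref{ass_solver} and \ref{ass_spec}, LiftNA with the default parameters satisfies $\|\bar x_k-x^*\|\le r^k$ for all $k\ge k_0$, where $k_0$ depends only on $r,\Sigma,\Theta,\rho,\sigma,M$.
    \item Let $0<r<\beta(\Sigma^\times)$ and $\max_\Sigma|z|<\sigma<1$. For all large $k$, every estimate based on $x_0,\dots,x_k$ has error at least $r^k$ on some solver in dimension $O(k)$ that satisfies Assumptions \ref{ass_solver} and \ref{ass_spec} with $\rho=M=1$ and $\Theta(t)=2/t$.
\end{enumerate}
\end{theorem}

We apply this to two solvers discussed in \cite{han}. Suppose $\mu\,\id\preceq\hess f(x^*)\preceq L\,\id$, and put $s=\sqrt{\mu/L}$ and $b=(1-s)/(1+s)$. Nesterov's method is
\[
    w_i=\Retr_{x_i}\big(-b\,\Retr_{x_i}^{-1}(x_{i-1})\big),\qquad x_{i+1}=\Retr_{w_i}\big(-\tfrac1L\grad f(w_i)\big).
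\]
For each method, let $\Sigma$ be the set of Jacobian eigenvalues that these Hessians can produce.

\begin{proposition}[Gradient descent and Nesterov's method]\label{prop_examples}
Let $0<s\le1/2$.
\begin{enumerate}[(1).]
    \item For gradient descent with stepsize $0<\eta\le1/L$,
    \[
        \beta(\Sigma)=\frac{1-s}{1+s},\qquad\beta(\Sigma^\times)=\frac{1-\sqrt{\eta\mu}}{1+\sqrt{\eta\mu}} .
    \]
    \item For Nesterov's method, with an absolute constant $C$,
    \[
        \beta(\Sigma)=\frac{1-s}{1+s},\qquad(1-s)e^{-Cs^{5/4}}\le\beta(\Sigma^\times)\le1-s .
    \]
    \item Each method realizes its lower bound in the Euclidean space. Precisely, let $0<r<\beta(\Sigma^\times)$, $\epsilon>0$, and let $k$ be large. There are a quadratic form $f_0$ with Hessian between $\mu$ and $L$, a polynomial $f_1$ with $|f_1-f_0|\le\epsilon$ on the complex ball of radius $2$, and initial points of norm at most $\epsilon$ with the following property. The method takes the same first $k$ steps on $f_0$ and $f_1$, but their minimizers over the unit ball are at least $r^k$ apart.
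\end{enumerate}
\end{proposition}

Since $1-s$ is the rate of Nesterov's method itself, extrapolation improves its worst-case exponent by a factor of at most $1+O(s^{1/4})$. Extrapolated gradient descent with $\eta=1/L$ has about twice that exponent. Part (1) also shows that a small stepsize, which costs nothing on quadratics, cannot be compensated for on analytic objectives.

\begin{remark}\label{rem_restart}
If $p(z)=\sum_ic_iz^i$ and $p(1)=1$, the restarted map $x\mapsto\sum_ic_i\Phi^i(x)$ has Jacobian $p(G)$. Restarts can therefore attain local rates arbitrarily close to $\beta(\Sigma)$. When $\beta(\Sigma)<\beta(\Sigma^\times)$, Theorem \ref{thm_green} shows that feedback achieves a dimension-free rate that no post-processing can match.
\end{remark}

\section{Concluding remarks and perspectives}
We have shown that the accuracy of extrapolation for an analytic solver is governed by one quantity, the uncertainty $E_k$ of the run, and that a single least-squares problem attains it. Computing $E_k$ gives the optimal rates in fixed dimension and uniformly in the dimension.

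These results are theoretical, and we have not tested LiftNA numerically. The delay in Theorem \ref{thm_upper} is of order $\log k/(1-\sigma)$, and our proof gives a large threshold $k_0$ in Theorem \ref{thm_green} when $\sigma$ is close to one. The analysis does not cover sublinearly convergent runs, or solvers such as nonlinear conjugate gradient that are not analytic at the solution. Finding the optimal rates in these cases remains open.

\appendix

\section{Main proofs}
We use two facts repeatedly. Both follow by restricting to complex lines. By Cauchy's estimate, every function in $\A$ is $(2/\rho)$-Lipschitz on $B_{\rho/2}$ for the norm $|\cdot|$. By the Schwarz lemma, if $\psi$ is holomorphic on $B_\rho$ and its Taylor series at $x^*$ has no terms of degree less than $m$, then
\begin{equation}
    |\psi(x)|\le\big(|x-x^*|/\rho\big)^m\sup_{B_\rho}|\psi|. \label{schwarz}
\end{equation}
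Under Assumptions \ref{ass_solver} and \ref{ass_param} we have $|y_i-x_i|\le Mh/4\le\rho/48$, so all $y_i$ lie in $B_{\rho/12}$. Pairings with real vectors or tensors are extended complex-linearly.

\subsection{Proof of Lemma \ref{lem_interp}}
\begin{proof}
Relabel the inputs as $p_0,\dots,p_N$. Let $\Delta_m=\{t\in\sR_+^{m+1}:\sum_it_i=1\}$, with the measure $dt_1\cdots dt_m$ of total mass $1/m!$, and define the $m$-linear form
\[
    [p_0,\dots,p_m]u=\int_{\Delta_m}\mathrm{D}^mu\Big(\sum_it_ip_i\Big)\,dt .
\]
The Kergin polynomial $Q(x)=\sum_{m=0}^N[p_0,\dots,p_m]u\,(x-p_0,\dots,x-p_{m-1})$ is real and has degree at most $N$. Newton's formula \cite{micchelli} reads
\[
    u(x)-Q(x)=[p_0,\dots,p_N,x]u\,(x-p_0,\dots,x-p_N),
\]
so $Q(p_i)=u(p_i)$ for all $i$.

Let $p\in B_{\rho/12}$ and $|v_1|=\dots=|v_m|=1$. Cauchy's estimate for $u(p+\sum_it_iv_i)$ on the polydisc $|t_i|\le11\rho/(12m)$ gives $|\mathrm{D}^mu(p)(v_1,\dots,v_m)|\le(12m/(11\rho))^m$. If $x\in V_\sC$ and $|x-a|\le\rho/12$, then $|x-p_i|\le\rho/4$ for all $i$. Since $m^m/m!\le e^m$, we obtain
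\[
    |Q(x)|\le\sum_{m\ge0}(3e/11)^m\le4\qquad\text{whenever }\|x-a\|\le\rho/(12M).
\]

The vectors $p_i-a$ span a space of dimension $l\le N$, because $a=p_N$. Let $e_1,\dots,e_l$ be a basis of it that is orthonormal for $\|\cdot\|$, and write $Q(a+\sum_it_ie_i)=\sum_{|\alpha|\le N}q_\alpha t^\alpha$. On the torus $|t_i|=h\sqrt N$ we have $\|\sum_it_ie_i\|\le hN\le\rho/(12M)$. Parseval's identity on this torus gives
\[
    \sum_\alpha q_\alpha^2\,(h\sqrt N)^{2|\alpha|}\le16 .
\]
Complete $e_1,\dots,e_l$ to an orthonormal basis of $V$, and put $t_i=\langle e_i,x-a\rangle$. For each $\alpha$ with $|\alpha|\le N$, some entry of $\phi(x)$ equals $t^\alpha/(h\sqrt N)^{|\alpha|}$. Let $T$ have the value $q_\alpha(h\sqrt N)^{|\alpha|}$ in one such entry for each $\alpha$, and zero elsewhere. Then $\|T\|\le4$ and $\langle T,\phi(p_i)\rangle=Q(p_i)=u(p_i)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_error}}
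\begin{proof}
By \eqref{schwarz}, $|g\circ\Phi^m|\le\sigma^m$ on $B_\rho$. Hence $u=(1-\sigma)\sum_{m\ge0}g\circ\Phi^m$ belongs to $\A$, and $(1-\sigma)g(x_i)=u(x_i)-u(x_{i+1})$. The Lipschitz bound gives
\[
    |(1-\sigma)g(y_i)-u(y_i)+u(y_{i+1})|\le\frac{6Mh\sqrt\lambda}{\rho}\le\frac{\sqrt\lambda}{2N}.
\]
Let $T$ be the tensor of Lemma \ref{lem_interp}, so that $u(y_{i+1})-u(y_i)=\langle T,r_i\rangle$. Then
\[
    (1-\sigma)\Big|\sum_ic_i^*g(y_i)\Big|\le4\Big\|\sum_ic_i^*r_i\Big\|+\frac{\sqrt\lambda}{2N}\|c^*\|_1\le5J.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem_resid}}
\begin{proof}
Put $\delta=\sqrt\lambda$ and $E=E_{k-n}(\delta)$. Let $X$ be the real Banach space with unit ball $\A$. We claim that there are $\hat c\in\sR^{k-n+1}$ and $\ell\in X^*$ with
\begin{equation}
    \psi(x^*)=\ell(\psi)+\sum_{i=0}^{k-n}\hat c_i\psi(x_i)\quad(\psi\in X),\qquad\|\ell\|+\delta\|\hat c\|_1\le E. \label{dual}
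\end{equation}
If $\delta>0$, embed $X$ in $X\times\sR^{k-n+1}$ by $\psi\mapsto(\psi,(\psi(x_i)/\delta)_i)$, and give the product the maximum norm. Evaluation at $x^*$ has norm $E$ on the image, and a Hahn--Banach extension gives \eqref{dual}. If $\delta=0$, evaluation at $x^*$ has norm $E$ on the subspace of functions that vanish at $x_0,\dots,x_{k-n}$. Let $\ell$ be a Hahn--Banach extension. The functional $\psi(x^*)-\ell(\psi)$ vanishes on that subspace, so it is a combination of the $\psi(x_i)$. This proves the claim.

Taking $\psi=1$ gives $1-\sum_i\hat c_i=\ell(1)$, and $|\ell(1)|\le E$. Add $\ell(1)$ to $\hat c_0$ and adjust $\ell$ so that the identity in \eqref{dual} is preserved. Now $\sum_i\hat c_i=1$ and $\|\ell\|+\delta\|\hat c\|_1\le3E$. We use in \eqref{weights} the competitor $c_{n+i}=\hat c_i$, with $c_i=0$ for $i<n$.

For $i\ge n$ we have $\|x_i-x^*\|\le h/4$ and $\|y_i-x^*\|\le h/2$. In particular $\|a-x^*\|\le h/2$. Let $T$ be a real unit tensor and $F(x)=\langle T,\phi(x)\rangle$. For complex $x$ with $\|x-x^*\|\le h$,
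\[
    |F(x)|\le\Big(1+\frac{\|x-a\|^2}{Nh^2}\Big)^{N/2}\le e^{9/8}<4 .
\]
Thus $F$ is $(8/h)$-Lipschitz on $\|x-x^*\|\le h/2$, and $|F(y_i)-F(x_i)|\le8\delta$ for $i\ge n$. Since $\Phi^n(B_\rho)\subseteq B_{h/4}$, the function $\psi=(F\circ\Phi^{n+1}-F\circ\Phi^n)/8$ belongs to $\A$. It vanishes at $x^*$, so $|\sum_i\hat c_i\psi(x_i)|\le\|\ell\|$. Therefore
\[
    \Big|\Big\langle T,\sum_ic_ir_i\Big\rangle\Big|\le8\|\ell\|+16\delta\|\hat c\|_1 .
\]
Maximizing over $T$ and adding $\delta\|c\|_2$ gives $J\le8\|\ell\|+17\delta\|\hat c\|_1\le51E$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_lower}}
\begin{proof}
The map $H-\id$ is $2\epsilon$-Lipschitz on $B_{\rho/2}$. So $H$ is biholomorphic there, and it multiplies distances by a factor between $1-2\epsilon$ and $1+2\epsilon$.

(1) Use a function $\psi$ that is admissible for $E_k(\delta)$ and has $\psi(x^*)\ge E_k(\delta)/2$.

(2) For each $k\ge2$, choose $\psi_k\in\A$ that vanishes at $x_0,\dots,x_k$ and has $\psi_k(x^*)\ge E_k/2$. Let $t_k$ be independent and uniform on $[-1,1]$, and use $\psi=\sum_{k\ge2}t_kk^{-2}\psi_k\in\A$. Condition on all $t_l$ with $l\ne k$. Then $\tilde x_0,\dots,\tilde x_k$ are fixed, and so is the output of $P_k$. The limit $\tilde x^*$ is uniform on a segment of length at least $\epsilon\rho k^{-2}E_k$. Hence the error is less than $\epsilon\rho k^{-4}E_k$ with probability at most $2k^{-2}$. By the Borel--Cantelli lemma, almost every choice of $(t_k)$ has the stated property.

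(3) Let $|y-\tilde x^*|<\rho/4$. The map $x\mapsto y-(H(x)-x)$ is a contraction of the closed ball of radius $2|y-\tilde x^*|$ about $x^*$. So $y=H(x)$ for some $x\in B_{\rho/2}$, which is real if $y$ is real. Moreover
\[
    |H(\Phi(x))-\tilde x^*|\le(1+2\epsilon)\sigma|x-x^*|\le\tilde\sigma|y-\tilde x^*| .
\]
The map $H\circ\Phi^m$ sends $B_\rho$ into the ball of radius $\rho/96$ about $\tilde x^*$. It sends $x_i$ to $\tilde x_{m+i}$ and $x^*$ to $\tilde x^*$. This verifies Assumption \ref{ass_solver}. It also shows that composition with $H\circ\Phi^m$ turns a function admissible for the perturbed run into one admissible for the original run, with the same value at the limit.
\end{proof}

\section{Proofs of the convergence rates}
In this section we translate coordinates so that $x^*=0$.

\subsection{Proof of Theorem \ref{thm_super}}
We need a form of the estimate in \cite{moret}, and include its proof.

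\begin{lemma}\label{lem_moret}
Let $T$ be a compact operator on a complex Hilbert space, with singular values $s_1\ge s_2\ge\cdots$, such that $A=\id-T$ is invertible. For every vector $v$,
\[
    \min_{\deg p\le k,\ p(1)=1}\|p(T)v\|\le\|v\|\,\|A^{-1}\|^k\,s_1\cdots s_k .
\]
\end{lemma}
\begin{proof}
The minimum is the distance from $v$ to $AW$, where $W=\mathrm{span}(v,\dots,T^{k-1}v)$. Put $w=v\wedge Tv\wedge\dots\wedge T^{k-1}v$. If $w=0$, then $W$ is invariant under $T$, so $AW=W$ and the distance is zero. Otherwise the distance is
\[
    \frac{\|v\wedge(\wedge^kA)w\|}{\|(\wedge^kA)w\|}=\frac{\|v\wedge(\wedge^kT)w\|}{\|(\wedge^kA)w\|}\le\frac{\|v\|\,s_1\cdots s_k\,\|w\|}{\|A^{-1}\|^{-k}\|w\|}.\qedhere
\]
\end{proof}

We also need a count. Let $\tau\in(0,1)^d$, and let $\omega_1\ge\omega_2\ge\cdots$ list the numbers $\tau^\alpha$ for $\alpha\in\mathbb{N}^d\setminus\{0\}$. Put $\Lambda=d!\prod_i\log(1/\tau_i)$. The number of $\alpha$ with $\tau^\alpha\ge e^{-t}$ is asymptotic to the volume $t^d/\Lambda$ of the corresponding simplex. Hence $\log(1/\omega_l)\sim(\Lambda l)^{1/d}$, and
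\begin{equation}
    \sum_{l=1}^k\log\frac1{\omega_l}\sim\frac d{d+1}\Lambda^{1/d}k^{1+1/d}. \label{count}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_super}]
(1) We first pass to the stable manifold, by the method of \cite{irwin}. Let $\Pi$ be the spectral projection of $G$ for $z_1,\dots,z_d$, with range $V_s$. Increase $\theta<1$ so that it exceeds every $|z_i|$. Let $Y$ be the Banach space of sequences in $V$ with finite norm $\sup_i\theta^{-i}\|v_i\|$. The map
\[
    (v_i)_i\mapsto\big(\Pi v_0,\ (v_{i+1}-\Phi(v_i))_i\big)\in V_s\times Y
\]
is analytic near $0\in Y$. Its derivative at $0$ is invertible: one solves the linear recursion forwards on $V_s$ and backwards on $\ker\Pi$. By the inverse function theorem, the orbits that are small in $Y$ are parametrized by $\Pi v_0$, with $v_0=\iota(\Pi v_0)$. Here $\iota$ is analytic and $\mathrm{D}\iota(0)$ is the inclusion of $V_s$. The shift of a small orbit is small. Hence $\Phi\circ\iota=\iota\circ\Psi$ near $0$, where $\Psi=\Pi\circ\Phi\circ\iota$ has Jacobian $G|_{V_s}$.

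Late tails of the run are small in $Y$, so $x_i=\iota(\Pi x_i)$ for large $i$. The solver $\Phi\circ\iota\circ\Pi$ therefore generates the same tail. Its Jacobian $G\Pi$ has spectral radius less than one, so Assumption \ref{ass_solver} holds for it after a fixed shift of the index. The default window eventually omits the dropped iterates. By Theorem \ref{thm_upper} it suffices to bound $E_k$ for this solver, since a shift of $k$ by $O(\log k)$ does not affect the claim.

Fix $\tau_i\in(|z_i|,1)$, and write $\tau$ also for the diagonal matrix with these entries. Choose complex linear coordinates on the complexification of $V_s$ in which $G|_{V_s}$ is triangular with small off-diagonal entries. Rescale them so that the nonlinear part of $\Psi$ is small on the unit polydisc $U$. We can then assume that $\iota(U)\subseteq B_\rho$ and that $\tau^{-1}\Psi$ maps $U$ into a compact subset of $U$.

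Let $\mathcal H$ be the Hilbert space of holomorphic functions on $U$ with orthonormal basis $\xi^\alpha$, $\alpha\ne0$. Composition with $\tau$ is diagonal on $\mathcal H$, with entries $\tau^\alpha$. Composition with $\tau^{-1}\Psi$ is bounded, because evaluations on a compact set are uniformly bounded and the norm of $\mathcal H$ is at most the supremum norm. Hence $g\mapsto g\circ\Psi$ is compact, and its singular values are at most $C\omega_l$. It has no nonzero fixed vector, since $\Psi^m\to0$ on $U$. So Lemma \ref{lem_moret} applies to its transpose $T$ on the dual of $\mathcal H$.

Fix $m$ with $\Pi x_m\in U$, and let $v$ be evaluation at $\Pi x_m$. Let $\psi\in\A$ vanish at $x_0,\dots,x_{m+k}$. The function $g=\psi(0)-\psi\circ\iota$ has norm at most $2$ in $\mathcal H$, and $(T^iv)(g)=\psi(0)$ for $0\le i\le k$. Thus $(p(T)v)(g)=\psi(0)$ whenever $\deg p\le k$ and $p(1)=1$. It follows that $E_{m+k}\le C_1^{k+1}\omega_1\cdots\omega_k$ for a constant $C_1$. Apply \eqref{count}, and then let $\tau_i$ decrease to $|z_i|$.

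(2) Under Assumption \ref{ass_solver} we have $\Pi=\id$ and $\iota=\id$, so the upper bound on $E_k$ was proved above. For the lower bound, order the nonzero multi-indices $\alpha^1,\alpha^2,\dots$ so that $\zeta_l=z^{\alpha^l}$ has nonincreasing modulus. For $l\le k+1$ we have $\|\alpha^l\|_1=O(k^{1/d})$. By \eqref{dioph}, uniformly over distinct $l,m\le k+1$,
\[
    |\zeta_l-\zeta_m|\ge|\zeta_m|\,e^{-o(k^{1/d})} .
\]
Let $L_l$ be the Lagrange basis polynomials for the nodes $\zeta_1,\dots,\zeta_{k+1}$. By \eqref{count} with $\tau_i=|z_i|$,
\[
    |L_l(1)|\le2^ke^{o(k^{1+1/d})}\prod_{m=1}^{k+1}|\zeta_m|^{-1}=\exp\big((\Gamma+o(1))k^{1+1/d}\big).
\]
Define $\psi(x)=1-\sum_{l=1}^{k+1}L_l(1)\,\chi(x)^{\alpha^l}/\chi(x_0)^{\alpha^l}$. Then $\psi(0)=1$. For $0\le i\le k$ we have $\psi(x_i)=1-\sum_lL_l(1)\zeta_l^i=0$, because Lagrange interpolation reproduces $\zeta^i$. The ratios of monomials are at most $\exp(O(k^{1/d}))$ on $B_\rho$, so $\sup|\psi|\le\exp((\Gamma+o(1))k^{1+1/d})$. Replacing $\psi$ by $\frac12(\psi(x)+\overline{\psi(\bar x)})$ and normalizing gives the lower bound on $E_k$. The last assertion follows from Theorem \ref{thm_lower}(2).
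\end{proof}

\subsection{Proof of Theorem \ref{thm_green}}
The lower bound rests on the following construction. We identify $\sC^D$ with $\sR^{2D}$.

\begin{lemma}\label{lem_hidden}
Let $0<r<\beta(\Sigma^\times)$ and $0<r_0\le1$. For all large $k$ there are $D=O(k)$, points $z_1,\dots,z_D\in\Sigma$, a vector $w\in\sC^D$ of norm $r_0$, and a real polynomial $\psi$ on $\sR^{2D}$ with the following properties. It is bounded by $1$ on the ball of radius $4$ in the complexification of $\sR^{2D}$, it satisfies $\psi(0)\ge r^k$, and
\[
    \psi(w_1z_1^i,\dots,w_Dz_D^i)=0\qquad(0\le i\le k).
\]
\end{lemma}
\begin{proof}
Write $\beta=\beta(\Sigma^\times)$ and $\sigma_0=\max_\Sigma|z|$. Choose $\gamma>0$ with $\beta^{1+\gamma}>r$. Let $S_m$ be the compact set of products of at least one and at most $m$ points of $\Sigma$. Since $\beta>0$, some $S_{m_0}$ is not polar. Let $C$ be its constant in \eqref{bw}, and fix $m\ge m_0$ with $C\sigma_0^{m\gamma}\le1$.

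Let $\deg p\le k$ and $|p|\le1$ on $S_m$. Points of $\Sigma^\times\setminus S_m$ have modulus at most $\sigma_0^m$. So $|z^{\lceil\gamma k\rceil}p(z)|\le1$ on all of $\Sigma^\times$, and the definition of $\beta$ gives
\begin{equation}
    |p(1)|\le\beta^{-(1+\gamma)k-1}. \label{growth}
\end{equation}
The set $S_m$ is infinite. Choose $\zeta_0,\dots,\zeta_k\in S_m$ that maximize the modulus of the Vandermonde determinant. Their Lagrange basis polynomials $L_l$ are bounded by $1$ on $S_m$, so they satisfy \eqref{growth}.

Write $\zeta_l=\prod_{q\in I_l}z_q$ with $z_q\in\Sigma$, using disjoint nonempty index sets $I_l$ of size at most $m$. Their total size is $D\le m(k+1)$. Put $w_q=r_0/\sqrt D$ and
\[
    \psi_0(x)=1-\mathrm{Re}\sum_{l=0}^kL_l(1)\prod_{q\in I_l}\frac{x_q}{w_q},\qquad x\in\sC^D .
\]
Then $\psi_0(0)=1$. At $(w_qz_q^i)_q$ its value is $1-\mathrm{Re}\sum_lL_l(1)\zeta_l^i$, which is zero for $i\le k$. The linear functions $x_q$ and $\bar x_q$ on $\sR^{2D}$ extend to the complex ball of radius $4$ with modulus at most $6$. On that ball,
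\[
    |\psi_0|\le1+(k+1)\,\beta^{-(1+\gamma)k-1}\,(6\sqrt D/r_0)^m,
\]
which is at most $r^{-k}$ for large $k$. Take $\psi=r^k\psi_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_green}]
(1) Constants in this part depend only on $r,\Sigma,\Theta,\rho,\sigma,M$. Fix $r_1$ with $\beta(\Sigma^\times)<r_1<\min(r,1)$. Choose $l$ and a polynomial $q$ of degree at most $l$ with $q(1)=1$ and $|q|<r_1^l$ on $\Sigma^\times$. Choose $0<\gamma\le1/2$ such that $|q|\le r_1^l$ within distance $2\gamma$ of $\Sigma^\times$.

Let $X_m$ be the space of bounded holomorphic functions on $B_\rho$ with no Taylor terms of degree less than $m$, under the supremum norm. The operator $\K g=g\circ\Phi$ preserves $X_m$, and by \eqref{schwarz} its norm there is at most $\sigma^m$. We claim that on $X_1$
\begin{equation}
    \|(\zeta-\K)^{-1}\|\le C\qquad\text{if }\dist(\zeta,\Sigma^\times)\ge\gamma\text{ and }|\zeta|\le2 . \label{resolvent}
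\end{equation}
Such $\zeta$ satisfy $|\zeta|\ge\gamma$, since $0\in\Sigma^\times$. Fix $m_0$ with $\sigma^{m_0}\le\gamma/2$. On $X_{m_0}$ the bound follows from the Neumann series.

Choose an open neighbourhood $U$ of $\Sigma$ such that products of fewer than $m_0$ points of $U$ lie within $\gamma/2$ of $\Sigma^\times$. Let $\mathcal C$ be a cycle in $U\setminus\Sigma$ with winding number one on $\Sigma$ and zero outside $U$. Let $Q$ be a homogeneous polynomial of degree $1\le m<m_0$, and let $\check Q$ be its symmetric $m$-linear form. Define
\[
    (\mathcal SQ)(x)=\frac1{(2\pi\mathrm i)^m}\int_{\mathcal C^m}\frac{\check Q\big((\zeta_1-G)^{-1}x,\dots,(\zeta_m-G)^{-1}x\big)}{\zeta-\zeta_1\cdots\zeta_m}\,d\zeta_1\cdots d\zeta_m .
\]
Polarization costs a factor at most $e^m$, so Assumption \ref{ass_spec} gives $\|\mathcal SQ\|\le C\|Q\|$. Now replace $x$ by $Gx$ and use $(\zeta_i-G)^{-1}G=\zeta_i(\zeta_i-G)^{-1}-\id$. A term with $\id$ in slot $i$ is holomorphic in $\zeta_i\in U$ and integrates to zero. The substitution therefore multiplies the integrand by $\zeta_1\cdots\zeta_m$, and
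\[
    \zeta\,\mathcal SQ-(\mathcal SQ)\circ G=Q .
\]
Homogeneous polynomials of degree $m$ form a finite-dimensional space, so $\mathcal S$ is the inverse of $Q\mapsto\zeta Q-Q\circ G$ on it.

Let $g\in X_m$, and let $Q$ be its Taylor term of degree $m$. Then $\|Q\|\le\|g\|$, and $g-(\zeta-\K)\mathcal SQ$ lies in $X_{m+1}$ with norm at most $C\|g\|$. Repeating this for $m=1,\dots,m_0-1$ and then using the Neumann series solves $(\zeta-\K)u=g$ in $X_1$ with $\|u\|\le C\|g\|$. The solution is unique: if $\K u=\zeta u$, the Taylor terms of $u$ of degree less than $m_0$ vanish one after another, so $u\in X_{m_0}$ and $u=0$. This proves \eqref{resolvent}.

Since also $\|\K\|\le1$, the spectrum of $\K$ on $X_1$ lies within distance $\gamma$ of $\Sigma^\times$. Let $p=q^{\lfloor k/l\rfloor}$. The Cauchy integral for $p(\K)$, over a fixed cycle at distance between $\gamma$ and $2\gamma$ from $\Sigma^\times$, gives $\|p(\K)\|\le Cr_1^k$. If $\psi\in\A$ vanishes at $x_0,\dots,x_k$, then $g=\psi(0)-\psi\in X_1$ has norm at most $2$, and $(p(\K)g)(x_0)=\psi(0)$. Hence $E_k\le2Cr_1^k$. Theorem \ref{thm_upper} with $n=O(\log k)$ gives the claim, because $r_1<r$.

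(2) Fix $r_1\in(r,\beta(\Sigma^\times))$, and apply Lemma \ref{lem_hidden} with $r_1$ and $r_0=1/48$. The linear solver $x\mapsto(z_qx_q)_q$ on $\sR^{2D}$ is normal, and its eigenvalues $z_q,\bar z_q$ lie in $\Sigma$. Its run from $w$ satisfies Assumption \ref{ass_solver} with radius $4$, contraction factor $\sigma_0=\max_\Sigma|z|$ and $M=1$. For this run $E_k\ge r_1^k$.

Fix $\epsilon>0$ with $\frac{1+2\epsilon}{1-2\epsilon}\le\min(2,\sigma/\sigma_0)$ and $\epsilon\le1/4$. Theorem \ref{thm_lower}(1) gives a perturbation with the same $x_0,\dots,x_k$, whose limit is at distance at least $2\epsilon r_1^k$ from $0$. This exceeds $2r^k$ for large $k$. By the proof of Theorem \ref{thm_lower}(3), the perturbation contracts by the factor $\sigma$ on the complex unit ball about its limit, and $\|x_0-\tilde x^*\|\le\frac32\|w\|<1/24$. Its Jacobian is conjugate to the normal one by $\mathrm{D}H(0)$, which has condition number at most $2$. So both solvers satisfy the stated assumptions, and every estimate misses one of the two limits by at least $r^k$.
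\end{proof}

\subsection{Proof of Proposition \ref{prop_examples}}
\begin{proof}
At a critical point, the linearization of either method is the Euclidean recursion for the Hessian, whatever the retraction.

(1) Here $\Sigma=[u,v]$ with $u=1-\eta L\ge0$ and $v=1-\eta\mu$. Products of $m$ points fill $[u^m,v^m]$. Since $v^2\ge1-2\eta\mu\ge u$, we have $v^{m+1}\ge u^m$. Consecutive intervals therefore meet, and $\Sigma^\times=[0,v]$. Both values follow from the formula for an interval.

(2) A Hessian eigenvalue $L(1-t)$, with $0\le t\le1-s^2$, produces the roots of
\begin{equation}
    z^2=t\big((1+b)z-b\big). \label{char}
\end{equation}
As $4b/(1+b)^2=1-s^2$, the roots are conjugate, with $|z|^2=tb$ and $\mathrm{Re}\,z=t/(1+s)$. Hence $\Sigma$ is the circle with diameter $[0,\tau]$, where $\tau=1-s=2b/(1+b)$. This gives $\beta(\Sigma)=\tau/(2-\tau)$. The polynomial $z^k$ gives $\beta(\Sigma^\times)\le\tau$.

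For the lower bound, let $\deg p\le k$ and $|p|\le1$ on $\Sigma^\times$. Put $m=\lceil3/\sqrt s\rceil$. Taking $m$-th powers of points of $\Sigma$ shows that $\Sigma^\times$ contains the closed curve $(\tau\cos(\vartheta/m))^me^{\mathrm i\vartheta}$, $|\vartheta|\le\pi$. This curve encloses the disc about $0$ of radius $(\tau\cos(\pi/m))^m\ge e^{-C\sqrt s}$. By the maximum principle, $|p|\le1$ on this disc and on the disc bounded by $\Sigma$. Outside a disc with centre $c$ and radius $r$ on which $|p|\le1$, we have $|p(z)|\le(|z-c|/r)^k$. Applying this to both discs gives
\[
    \tfrac1k\log|p(\tau e^{\mathrm i\vartheta})|\le\min\big\{C\sqrt s,\ \log|2e^{\mathrm i\vartheta}-1|\big\}\le\min\{C\sqrt s,\ \vartheta^2\}.
\]
The function $\log|\xi^kp(\tau/\xi)|$ is subharmonic in $\xi$. The Poisson kernel of the unit disc at $\xi=\tau$ is at most $Cs/\vartheta^2$. Therefore
\[
    \tfrac1k\log\big(\tau^k|p(1)|\big)\le Cs\int_{-\pi}^{\pi}\min\{C\sqrt s/\vartheta^2,1\}\,d\vartheta\le C's^{5/4},
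\]
which is the stated bound.

(3) Fix $r_1\in(r,\beta(\Sigma^\times))$. Take $z_q,w,\psi$ from Lemma \ref{lem_hidden} with $r_1$ and $r_0=\min(1,\epsilon/3)$. Let $\mu_q\in[\mu,L]$ be a Hessian eigenvalue that produces $z_q$. On $\sC^D\times\sR$, define
\[
    f_0(x,\xi)=\frac12\sum_q\mu_q|x_q|^2+\frac\mu2\xi^2,\qquad f_1(x,\xi)=f_0(x,\xi)+\epsilon'\xi\,\psi(x).
\]
We initialize the method so that on $f_0$ it evaluates the gradient at $((w_qz_q^i)_q,0)$ for $i=0,1,\dots$. For gradient descent, start at $(w,0)$. For Nesterov's method, put $v_q=w_q/((1+b)z_q-b)$ and use the two initial points $(v,0)$ and $((v_qz_q)_q,0)$. By \eqref{char} the iterates are $((v_qz_q^i)_q,0)$, and the evaluation points are as required. On $\Sigma$ we have $|(1+b)z-b|=b\ge1/3$, so the initial points have norm at most $\epsilon$.

At the first $k+1$ evaluation points, both $\xi$ and $\psi$ vanish. So $f_0$ and $f_1$ have the same gradients there, and the steps agree. By Cauchy's estimates we can choose $\epsilon'\in(0,\min(\epsilon/2,\mu/8)]$, independent of $k$, such that the Hessian of $f_1-f_0$ has norm at most $\mu/2$ on the unit ball. Then $f_1$ is $(\mu/2)$-strongly convex and $2L$-smooth on this ball, and $\|\nabla f_1(0)\|=\epsilon'\psi(0)\le\mu/8$. Its minimizer over the ball is therefore interior, and has norm at least $\epsilon'\psi(0)/(2L)\ge\epsilon'r_1^k/(2L)$. This exceeds $r^k$ for large $k$, while $f_0$ is minimized at $0$.
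\end{proof}

\end{document}
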